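\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathds{1}}
\newcommand{\Ex}{\mathbb{E}}

\newenvironment{proof}{\noindent{\it Proof :~}}{\hfill$\diamondsuit$\par\medskip}

\title{Worst-case $L_p$-gains of linear positive systems with time-varying delays:\\ exact delay-independent values and sharp orders in the delay bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briat obtained sufficient conditions for the $L_1$- and $L_2$-performance of linear positive systems whose delays satisfy $\dot h_i\le\eta_i<1$, and left their necessity open. We compute the worst-case $L_p$-gain over this class of delays for every $1\le p<\infty$. Once the states lying on no input-output path are deleted, it is the gain of the delay-free system in which the delayed matrices are multiplied by $(1-\eta_i)^{-1/p}$. Both conditions are then necessary. The formula extends to coupled differential-difference equations with delays bounded away from zero. We next determine, up to constant factors, the effect of a large bound $\bar h$ on the delays of a stable system having a time-varying delay in a feedback loop. There are an explicit exponent $\kappa>0$ and an integer $d\ge1$ such that the worst-case gain has order $\bar h^{1/p-\kappa}(\log\bar h)^{d-1}$ if $p\kappa<1$, and $(\log\bar h)^d$ if $p\kappa=1$. If $p\kappa>1$, it converges. The error has order $\bar h^{1-\kappa}(\log\bar h)^{d-1}$ for $p=1$ and a single input, and order $(\log\bar h)^{-2}$ for $p>1$ and a system that does not split into independent channels. Finally, for stable systems with arbitrarily fast bounded delays, we give a closed-form bound whose order $\bar h^{1/p}$ is optimal.
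\end{abstract}

\section{Introduction}

Linear positive systems \cite{Farina} map nonnegative data to nonnegative trajectories, and many of their properties can be read from their static behavior. For instance, the $L_p$-gain of a stable time-invariant positive system is the induced $p$-norm of its static gain \cite{Briat13,Rantzer}. Delays often leave this picture unchanged. Asymptotic stability is insensitive to constant delays \cite{Haddad}, to bounded time-varying delays \cite{AitRami} and to a large class of unbounded ones \cite{Feyz}. The $L_\infty$-gain is insensitive to them as well \cite{ShenLam}, and a similar stability result holds for coupled differential-difference equations \cite{ShenZheng}.

Briat \cite{Briat17} derived these results, and several extensions, from scaled small-gain theorems. His performance conditions are exact for constant delays and, in $L_\infty$, for time-varying delays. For delays such that $\dot h_i\le\eta_i<1$, he gave a linear program for the $L_1$-gain and an LMI for the $L_2$-gain. He proved that they are sufficient and left their necessity open \cite[Sections 4.4 and 6.2]{Briat17}.\footnote{The remark closing Section 4.4 of \cite{Briat17} attaches the question to the items (ii) and (iii) of the preceding theorem. That theorem, and the comment closing Section 6.2, show that the $L_1$ and $L_2$ conditions are meant.} These conditions ignore the size of the delays, give no information when they are infeasible, and do not apply when $\eta_i\ge1$.

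Other $L_1$ results for positive systems with time-varying delays, such as \cite{Xiang,Zhu}, are sufficient conditions based on copositive functionals. For general linear systems, $L_2$ bounds on the delay-difference operator are available for rates larger than one \cite{Kao,Shustin}. Mazanti and Mesquita \cite{Mazanti} gave sufficient conditions for the $L_p$-convergence of difference equations with one time-varying delay, and showed that Schur stability alone is not enough. The closest results to our delay-dependent ones concern decay rates. The exponent $\kappa$ below goes back, in the scalar case, to the work of Kato and McLeod \cite{Kato} on proportional delays. Feyzmahdavian, Charalambous and Johansson \cite{Feyz} obtained polynomial decay bounds of the same type for positive systems. We are not aware of earlier results giving the exact worst-case gain for $p<\infty$, or its order in the delay bound.

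We prove the following statements for $1\le p<\infty$ and for positive systems in which every state lies on a path from an input to an output.
\begin{enumerate}[(i)]
\item If all $\eta_i<1$, the worst-case $L_p$-gain is that of an explicit delay-free system. It is attained by affine delays and approached by smooth bounded ones. The linear program and the LMI of \cite{Briat17} are therefore necessary and sufficient (Theorem \ref{th:exact}). The formula also holds for coupled differential-difference equations with delays bounded away from zero (Theorem \ref{th:coupled}).
\item Suppose also that the delay-free system is stable and that a time-varying delay lies in a feedback loop. When the gain in (i) is infinite, the worst-case gain over delays bounded by $\bar h$ is still finite, and we determine its order of growth (Theorem \ref{th:orders}).
\item Under the same assumptions, when the gain in (i) is finite, we determine the order of its excess over the worst-case gain for delays bounded by $\bar h$. This is done input by input for $p=1$, and for systems that do not split into independent channels for $p>1$ (Theorem \ref{th:orders}).
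\item If the delay-free system is stable, a closed-form bound holds for all measurable delays bounded by $\bar h$. Its order $\bar h^{1/p}$ is reached as soon as one of the delays acting on the system may have rate one (Theorem \ref{th:fast}).
\end{enumerate}
The proofs expand the system into cascades of scalar operators and track how much each cascade can stretch a time interval. The auxiliary tools are classical and are credited where they are used.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} contains the definitions and the expansion. Cascades of delay operators are estimated in Section \ref{sec:cascades}. These estimates are applied to systems with discrete delays in Section \ref{sec:discrete} and to coupled differential-difference equations in Section \ref{sec:coupled}.\\

\noindent\textbf{Notations.} Inequalities between vectors or matrices are componentwise, and $X\prec0$ means that $X$ is negative definite. We write $\one$ for a vector of ones, $e_j$ for a coordinate vector, $\rho(X)$ for the spectral radius, $\|\cdot\|_p$ for the vector and induced matrix $p$-norms, and $\chi_{\mathcal I}$ for the indicator of a set $\mathcal I$. Throughout, $1\le p<\infty$ and $1/p+1/q=1$. The relation $a\lesssim b$ means that $a\le Kb$, where $K$ depends only on the fixed data (the system, the $\eta_i$'s, $p$, and the parameters $\theta,r$ below). We write $a\asymp b$ if $a\lesssim b\lesssim a$.

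\section{Preliminaries}\label{sec:prelim}

\subsection{System definition}

We consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=A_0x(t)+\sum_{i=1}^NA_ix(t-h_i(t))+Eu(t),\\
y(t)&=C_0x(t)+\sum_{i=1}^NC_ix(t-h_i(t))+Fu(t),
\end{aligned}
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$ and zero initial condition. All signals vanish for $t<0$. The system is always assumed to be positive, that is, $A_0$ is Metzler and all the other matrices are nonnegative.

Fix $\eta_1,\dots,\eta_N\in[0,\infty]$. Borel functions $h_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ are \emph{admissible delays} if
\begin{equation}
h_i(t)-h_i(s)\le\eta_i(t-s)\quad\text{for all }0\le s<t.
\end{equation}
For differentiable delays this reads $\dot h_i\le\eta_i$, and $\eta_i=\infty$ imposes no restriction. Set $h_0=0$ and $\eta_0=0$. Let $\beta_i:=(1-\eta_i)^{-1}$ if $\eta_i<1$, and $\beta_i:=\infty$ otherwise. Define
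\begin{equation}
A(\sigma):=\sum_{i=0}^N\beta_i^\sigma A_i,\qquad C(\sigma):=\sum_{i=0}^N\beta_i^\sigma C_i,\qquad G(\sigma):=F-C(\sigma)A(\sigma)^{-1}E.
\end{equation}
If some $\eta_i\ge1$, we only use $\sigma=0$, with $\beta_i^0=1$. Note that $G(0)$ is the static gain of the delay-free system.

\begin{definition}
The graph of \eqref{eq:sys} has nodes $1,\dots,n$ and an edge from $l$ to $l'\ne l$ when $A(0)_{l'l}>0$. Its strongly connected components are called classes. The system is trim if every node lies on a walk, possibly of length zero, from the index of a nonzero row of $E$ to the index of a nonzero column of $C(0)$.
\end{definition}

A state lying on no such walk either remains zero or has no effect on the output. Deleting all such states leaves the input-output map unchanged for every choice of the delays. Trimness is thus no restriction when computing gains.

\subsection{Norms and gains}

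We use the norm $\|u\|_{L_p}^p=\int_0^\infty\|u(t)\|_p^p\,dt$ and denote the $L_p$-gain of an operator $S$ by $\|S\|$. By Minkowski's inequality, a matrix $\Sigma=(\Sigma_{jk})$ of scalar operators satisfies
\begin{equation}\label{eq:entry}
\|\Sigma\|\le\|B\|_p\quad\text{whenever}\quad\|\Sigma_{jk}\|\le B_{jk}\ \text{for all }j,k.
\end{equation}

\begin{definition}
The worst-case gain $\Gamma_p(\bar h)$ is the supremum of the $L_p$-gain of $u\mapsto y$ over the admissible delays with values in $[0,\bar h]$. The supremum over all admissible delays is denoted by $\Gamma_p(\infty)$.
\end{definition}

Fix $\alpha>0$ such that $\alpha I+A_0\ge0$. The change of time $t\mapsto\alpha t$ divides $A_0,\dots,A_N,E$ by $\alpha$ and multiplies $\bar h$ by $\alpha$. It preserves the $\eta_i$'s, the matrices $G(\sigma)$ and the gains. \emph{We therefore take $\alpha=1$ in all the auxiliary results and in all the proofs.}

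\subsection{Series expansion}

The following expansion is the uniformization technique used for Markov chains. Let $M_0:=I+A_0$ and $M_i:=A_i$ for $i\ge1$. These matrices are nonnegative, and $M(\sigma):=\sum_{i=0}^N\beta_i^\sigma M_i=I+A(\sigma)$. Hence $A(\sigma)$ is Hurwitz stable if and only if $\rho(M(\sigma))<1$. Introduce the scalar operators
\begin{equation}
(R\phi)(t):=\int_0^\infty e^{-s}\phi(t-s)\,ds,\qquad (T_i\phi)(t):=\phi(t-h_i(t)).
\end{equation}
For a word $w=i_1\dots i_k$ of length $|w|=k$ on the alphabet $\{0,\dots,N\}$, put
\begin{equation}
\beta_w:=\beta_{i_1}\cdots\beta_{i_k},\qquad M_w:=M_{i_k}\cdots M_{i_1},\qquad S_w:=T_{i_k}R\cdots T_{i_1}R.
\end{equation}
The empty word $\emptyset$ is allowed, and empty products are identities. Let $G_\emptyset:=F$ and $G_{wi}:=C_iM_wE$. Finally, let $\mu_w:=\one^TM_w\one$ and $g_w:=\one^TG_w\one$, so that $\mu_{vw}\le\mu_v\mu_w$ and $g_{wi}\lesssim\mu_w$.

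\begin{proposition}\label{prop:series}
The output of \eqref{eq:sys} is $y=\sum_wG_wS_wu$. Moreover, the following statements hold:
\begin{enumerate}[(i)]
\item If $A(\sigma)$ is Hurwitz stable, then $\sum_w\beta_w^\sigma G_w=G(\sigma)$, and $\sum_w(1+|w|)^r\beta_w^\sigma(\mu_w+g_w)<\infty$ for all $r\ge0$.
\item If the system is trim and $A(\sigma)$ is not Hurwitz stable, then $\sum_w\beta_w^\sigma G_w$ has an infinite entry.
\end{enumerate}
\end{proposition}
\begin{proof}
The state equation is $x=R(\sum_{i=0}^NM_iT_ix+Eu)$. Picard iteration gives $x=\sum_wM_wE\,RS_wu$. The series converges uniformly on bounded intervals because $|RS_w\phi(t)|\le\frac{t^{|w|}}{|w|!}\int_0^t|\phi|$. This yields the formula for $y$.

Since $\sum_{|w|=k}\beta_w^\sigma M_w=M(\sigma)^k$, we have
\begin{equation}\label{eq:neumann}
\sum_w\beta_w^\sigma G_w=F+\sum_{k\ge0}C(\sigma)M(\sigma)^kE.
\end{equation}
Statement (i) follows from the geometric decay of $M(\sigma)^k$. Suppose now that the system is trim and that \eqref{eq:neumann} is finite. Given nodes $l,l'$, there are $k_1,k_2$ such that row $l$ of $M(\sigma)^{k_1}E$ and column $l'$ of $C(\sigma)M(\sigma)^{k_2}$ are nonzero. Thus $\sum_k(M(\sigma)^k)_{l'l}<\infty$ for all $l,l'$, and $\rho(M(\sigma))<1$. This proves (ii).
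\end{proof}

\section{Gains of cascades of delay operators}\label{sec:cascades}

\subsection{Upper bounds}

A delay can multiply the length of an interval by at most $\beta_i$, and can add at most $\bar h$ to it. The small-gain approach uses only the first fact. To use both, define
\begin{equation}
f_i(\ell):=\min\{\beta_i\ell,\ \ell+\bar h\}\quad(\ell>0),\qquad f_w:=f_{i_k}\circ\dots\circ f_{i_1},\qquad\ell_w:=f_w(1).
\end{equation}
Let $n_w$ be the number of letters $i$ in $w$ such that $\eta_i>0$. The other letters have $f_i(\ell)=\ell$, and so
\begin{equation}\label{eq:ell1}
\ell_w\le\min\{\beta_w,\ 1+n_w\bar h\}.
\end{equation}

\begin{proposition}\label{prop:upper}
Assume that $\bar h<\infty$ or that all $\eta_i<1$. For admissible delays bounded by $\bar h$, we have $\|S_w\|\le\ell_w^{1/p}$ for every word $w$, and $\|T_i\|\le\beta_i^{1/p}$ whenever $\eta_i<1$. Consequently,
\begin{equation}\label{eq:master}
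\Gamma_p(\bar h)\le\Big\|\sum_w\ell_w^{1/p}G_w\Big\|_p\le\sum_wg_w\ell_w^{1/p}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\mathcal I\subset\mathbb R_{\ge0}$ be an interval of length at most $\ell$. If $s<t$ and both $s-h_i(s)$ and $t-h_i(t)$ belong to $\mathcal I$, then
\[
t-s\le\ell+h_i(t)-h_i(s)\le\ell+\min\{\bar h,\eta_i(t-s)\}.
\]
Hence $T_i\chi_{\mathcal I}\le\chi_{\mathcal I'}$ for an interval $\mathcal I'$ of length at most $f_i(\ell)$. When $\eta_i<1$, covering by intervals shows that taking preimages under $t\mapsto t-h_i(t)$ multiplies the measure by at most $\beta_i$. This gives the standard bound $\|T_i\|\le\beta_i^{1/p}$.

For a product $U$ of the operators $R$ and $T_i$, let $\mathcal N(U,\ell)$ be the supremum of $\int U\chi_{\mathcal I}$ over the intervals of length at most $\ell$. The inequality above, the identity $R\chi_{\mathcal I}=\int_0^\infty e^{-s}\chi_{\mathcal I+s}\,ds$ and Tonelli's theorem give
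\[
\mathcal N(UT_i,\ell)\le\mathcal N(U,f_i(\ell)),\qquad\mathcal N(UR,\ell)\le\mathcal N(U,\ell),\qquad\mathcal N(I,\ell)=\ell.
\]
For $w\ne\emptyset$, write $S_w=UR$. By induction, $\mathcal N(U,\ell)\le f_w(\ell)$. For $\phi\ge0$ we have
\[
R\phi=\int_0^\infty\!\!\int_0^\infty\phi(s)e^{-\ell}\chi_{[s,s+\ell]}\,d\ell\,ds.
\]
The function $f_w$ is concave, being a composition of nondecreasing concave functions. Therefore
\[
\|S_w\phi\|_{L_1}\le\|\phi\|_{L_1}\int_0^\infty e^{-\ell}f_w(\ell)\,d\ell\le\ell_w\|\phi\|_{L_1}.
\]
Finally, $S_w\phi(t)$ is the integral of $\phi$ against a nonnegative measure of mass at most one. Thus $|S_w\phi|^p\le S_w(|\phi|^p)$, and $\|S_w\|^p\le\ell_w$. The bound \eqref{eq:master} follows from Proposition \ref{prop:series} and \eqref{eq:entry}.
\end{proof}

When all $\eta_i<1$ and $1\le\bar h<\infty$, we also have
\begin{equation}\label{eq:ell2}
\ell_w\lesssim\bar h\big(1+\log(\beta_w/\bar h)\big)\quad\text{if }\beta_w\ge\bar h.
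\end{equation}
Indeed, the shortest prefix $v$ of $w$ with $\beta_v\ge\bar h$ satisfies $\ell_v\le\beta_v\lesssim\bar h$. The number of remaining letters with $\beta_i>1$ is $\lesssim\log(\beta_w/\bar h)$, and each of them adds at most $\bar h$.

The next result will be used to improve on the triangle inequality behind \eqref{eq:master}. It is a rough $L_p$ analogue of the bound of Haagerup and de la Harpe \cite{Haagerup} on the numerical radius of a nilpotent contraction.

\begin{proposition}\label{prop:convex}
Let $1<p<\infty$, and let $V$ be a linear operator on $L_p$ with $\|V\|\le1$ and $\|V^m\|\le1/2$ for some integer $m\ge1$. Then $\|I+V\|\le2-c_p/m^2$, where $c_p:=(\min\{p,q\}-1)/16$.
\end{proposition}
\begin{proof}
Passing to the adjoint if needed, we may assume that $p\le2$. In this range, the uniform convexity inequality of \cite{BCL} states that
\[
\|\phi+\psi\|_{L_p}^2+(p-1)\|\phi-\psi\|_{L_p}^2\le2\|\phi\|_{L_p}^2+2\|\psi\|_{L_p}^2.
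\]
If $\|\phi\|_{L_p}=1$, then $1/2\le\|\phi-V^m\phi\|_{L_p}\le m\|\phi-V\phi\|_{L_p}$. Taking $\psi=V\phi$ gives $\|\phi+V\phi\|_{L_p}^2\le4-4c_p/m^2\le(2-c_p/m^2)^2$.
\end{proof}

\subsection{Lower bounds}

In this subsection all $\eta_i<1$. Fix $\theta\ge0$ and consider the \emph{ramp delays}
\begin{equation}\label{eq:ramp}
h_i(t)=\theta+\eta_it,\qquad i=1,\dots,N.
\end{equation}
Let $\Lambda_p(H)$ be the $L_p$-gain of the resulting system on the interval $[0,H]$. If $\bar h>2\theta$, there are smooth nondecreasing admissible delays with values in $[\theta,\bar h]$ that agree with \eqref{eq:ramp} on $[0,\bar h/2]$. By causality,
\begin{equation}\label{eq:causal}
\Gamma_p(\bar h)\ge\Lambda_p(\bar h/2).
\end{equation}
For the ramps, $T_i\phi(t)=\phi(t/\beta_i-\theta)$ when $i\ge1$. By induction on the length of $w=i_1\dots i_k$,
\begin{equation}\label{eq:prob}
S_w\phi(t)=\Ex\,\phi(t/\beta_w-Z_w),\qquad Z_w:=\sum_{j=1}^k\frac{X_j}{\beta_{i_1}\cdots\beta_{i_{j-1}}}.
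\end{equation}
Here the $X_j$'s are independent, and $X_j$ is a standard exponential variable, shifted by $\theta$ when $i_j\ne0$.

The following test functions are truncations of $t^{-1/p}$, as in the classical proofs that Hardy-type inequalities are sharp \cite[Chapter IX]{HLP}. The same pair of functions works for all the cascades.

\begin{proposition}\label{prop:test}
There is a constant $K$, depending only on $p$ and $\theta$, with the following property. For every $H\ge e$, there are nonnegative functions $\phi,\psi$ supported in $[0,H]$ such that $\|\phi\|_{L_p}=\|\psi\|_{L_q}=1$ and
\begin{equation}\label{eq:test}
\int\psi\,S\phi\ge\beta^{1/p}\left(1-K\Big(\frac{\log\beta}{\log H}\Big)^2-\frac{Kk}{\sqrt H}\right)
\end{equation}
for every product $S$ of at most $k$ factors among $R,T_1,\dots,T_N$ with the delays \eqref{eq:ramp}. Here $\beta$ is the product of the $\beta_i$'s over the factors $T_i$ of $S$.
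\end{proposition}
\begin{proof}
Fix a smooth function $\xi\ge0$ with compact support in $(1/2,1)$ and $\|\xi\|_{L_p}=1$. Let
\[
\phi(t):=(t\log H)^{-1/p}\,\xi\Big(\frac{\log t}{\log H}\Big),\qquad\psi:=\phi^{p-1}.
\]
When $p=1$, the zeroth power of a function means the indicator of the set where it is positive. Both functions have unit norm and are supported in $[\sqrt H,H]$. Differentiating gives $\|\dot\phi\|_{L_p}\le(1+\|\xi'\|_{L_p})/\sqrt H$.

A change of variables gives
\[
\int\psi(t)\phi(t/\beta)\,dt=\beta^{1/p}\,\Phi\Big(\frac{\log\beta}{\log H}\Big),\qquad\Phi(\delta):=\int\xi(s)^{p-1}\xi(s-\delta)\,ds.
\]
By H\"older's inequality, $\Phi\le1=\Phi(0)$ and $|\Phi''|\le\|\xi''\|_{L_p}$. Hence $\Phi'(0)=0$ and $\Phi(\delta)\ge1-\|\xi''\|_{L_p}\delta^2/2$.

As in \eqref{eq:prob}, $S\phi(t)=\Ex\,\phi(t/\beta-Z)$ for some $Z\ge0$ with $\Ex Z\le(1+\theta)k$. Therefore
\[
\|S\phi-\phi(\cdot/\beta)\|_{L_p}\le\beta^{1/p}(1+\theta)k\,\|\dot\phi\|_{L_p}.
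\]
Combining these estimates proves \eqref{eq:test}.
\end{proof}

Let $a\in\mathbb R^{n_u}$ and $z\in\mathbb R^{n_y}$ be nonnegative with $\|a\|_p=\|z\|_q=1$. Apply the input $a\phi$ and integrate the output against $z\psi$. Every term of the expansion is nonnegative, so any set of words $\mathcal W$ gives
\begin{equation}\label{eq:lower}
\Lambda_p(H)\ge\sum_{w\in\mathcal W}z^TG_wa\int\psi\,S_w\phi.
\end{equation}
The estimate \eqref{eq:test} applies to each integral, with $\beta=\beta_w$ and $k=2|w|$.

\section{Performance of linear positive systems with time-varying discrete delays}\label{sec:discrete}

\subsection{Performance analysis -- the delay-independent case}

When all $\eta_i<1$, define
\begin{equation}
\gamma_p^*:=\begin{cases}\|G(1/p)\|_p&\text{if $A(1/p)$ is Hurwitz stable,}\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
The conditions (iv) and (v) below are those of \cite[Section 4.4]{Briat17}, where their sufficiency is proved.

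\begin{theorem}\label{th:exact}
Assume that the system \eqref{eq:sys} is positive and trim, and that all $\eta_i<1$. Then
\begin{equation}\label{eq:exact}
\Gamma_p(\infty)=\lim_{\bar h\to\infty}\Gamma_p(\bar h)=\gamma_p^*,
\end{equation}
and this value is the $L_p$-gain obtained with the ramp delays \eqref{eq:ramp}, for any $\theta\ge0$. For $\gamma>0$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item The $L_p$-gain is smaller than $\gamma$ for all admissible delays.
\item The supremum of the $L_p$-gain over the smooth, bounded, nondecreasing admissible delays is smaller than $\gamma$.
\item $A(1/p)$ is Hurwitz stable and $\|G(1/p)\|_p<\gamma$.
\end{enumerate}
When $p=1$, they are also equivalent to
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item There is a vector $\lambda>0$ such that $\lambda^TA(1)+\one^TC(1)<0$ and $\lambda^TE+\one^TF<\gamma\one^T$.
\end{enumerate}
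When $p=2$, they are also equivalent to
\begin{enumerate}[(i)]\setcounter{enumi}{4}
\item There are positive definite diagonal matrices $P,Q_1,\dots,Q_N$ such that
\begin{equation}\label{eq:LMI}
\begin{bmatrix}
A_0^TP+PA_0+\sum_{i=1}^NQ_i&\row_{i=1}^N(PA_i)&PE&C_0^T\\
\star&-\diag_{i=1}^N((1-\eta_i)Q_i)&0&\col_{i=1}^N(C_i^T)\\
\star&\star&-\gamma I&F^T\\
\star&\star&\star&-\gamma I
\end{bmatrix}\prec0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:master}, \eqref{eq:ell1} and Proposition \ref{prop:series}, we have $\Gamma_p(\bar h)\le\Gamma_p(\infty)\le\gamma_p^*$. For a finite set $\mathcal W$, \eqref{eq:lower} and \eqref{eq:test} give
\[
\lim_{H\to\infty}\Lambda_p(H)\ge z^T\Big(\sum_{w\in\mathcal W}\beta_w^{1/p}G_w\Big)a.
\]
By Proposition \ref{prop:series}, the supremum of the right-hand side over $\mathcal W$, $a$ and $z$ is $\gamma_p^*$, whether it is finite or not. Thus the ramp delays have gain $\gamma_p^*$. The smooth bounded delays used in \eqref{eq:causal} have gains tending to $\gamma_p^*$. This proves \eqref{eq:exact} and the equivalence of (i), (ii) and (iii).

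For the last two statements we use the constant-delay theorem of \cite[Section 4.2]{Briat17}. It says that, when all $\eta_i=0$, the condition (iv), respectively (v), holds if and only if $\sum_{i=0}^NA_i$ is Hurwitz stable and the $L_1$-gain $\|G(0)\|_1$, respectively the $L_2$-gain $\|G(0)\|_2$, is smaller than $\gamma$. Apply it to the matrices $\beta_i^{1/p}A_i$ and $\beta_i^{1/p}C_i$. For $p=1$ this shows that (iii) is equivalent to (iv). For $p=2$ it shows that (iii) is equivalent to an LMI which becomes \eqref{eq:LMI} after a congruence with $\diag(I,\diag_i(\beta_i^{-1/2}I),I,I)$.
\end{proof}

\begin{remark}
A system with $E=C_0=I$ is always trim. Hence the gain from an additive disturbance to the state is bounded uniformly over the admissible delays if and only if $A(1/p)$ is Hurwitz stable. For $N=1$ and $A_0$ Hurwitz stable, this is the condition $\rho(-A_0^{-1}A_1)<(1-\eta_1)^{1/p}$ of \cite[Section 4.3]{Briat17}. It is conservative for asymptotic stability, but exact for uniform $L_p$-stability.
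\end{remark}

\subsection{Performance analysis -- the bounded delay case}

In this subsection, the system is trim, all $\eta_i<1$, and $A(0)$ is Hurwitz stable. Define
\begin{equation}
\kappa:=\sup\{\sigma\ge0:\ A(\sigma)\text{ is Hurwitz stable}\}>0.
\end{equation}
Since $M(\sigma)$ is nondecreasing in $\sigma$, the matrix $A(\sigma)$ is Hurwitz stable for all real $\sigma<\kappa$. We assume that $\kappa<\infty$. This holds exactly when some $A_i$ with $\eta_i>0$ has a positive entry in the diagonal block of a class, that is, when a time-varying delay lies in a feedback loop.

A class is \emph{critical} if its diagonal block in $A(\kappa)$ is not Hurwitz stable. By continuity, its block in $M(\kappa)$ then has spectral radius one. Let $d\ge1$ be the largest number of critical classes visited by a walk. This is the number appearing in Rothblum's index theorem \cite{Rothblum}, and $d=1$ when $A(0)$ is irreducible. Put
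\begin{equation}
\omega(L):=L^{-\kappa}(1+\log L)^{d-1},\qquad L\ge1.
\end{equation}
We first estimate how the coefficients $g_w$ are distributed according to $\beta_w$. The argument is the exponential tilting of renewal theory \cite[Chapters XI--XII]{Feller}.

\begin{proposition}\label{prop:tail}
There is $b>1$ such that, for all $L\ge1$ and each fixed $r\ge1$,
\begin{equation}\label{eq:tail}
\sum_{L\le\beta_w<bL}g_w\gtrsim\omega(L)\qquad\text{and}\qquad\sum_{\beta_w\ge L}g_w\,\Ex(1+Z_w)^r\lesssim\omega(L).
\end{equation}
\end{proposition}
\begin{proof}
Let $\bar\beta:=\max_i\beta_i>1$ and $b_1:=\bar\beta^{\,n}$.

\noindent\textbf{Step 1: a single class.} Fix a class and use bars for the corresponding diagonal blocks, so that $\bar M_w=\bar M_{i_k}\cdots\bar M_{i_1}$. For integers $k\ge0$, let
\[
Y(k):=\sum_{b_1^k\le\beta_w<b_1^{k+1}}\beta_w^\kappa\bar M_w.
\]
If the class is not critical, then $\sum_kY(k)=\sum_j\bar M(\kappa)^j$ is finite. We claim that, if it is critical, every entry of $Y(k)$ is $\asymp1$.

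Take $\pi>0$ with $\pi^T\bar M(\kappa)=\pi^T$. Let $\mathcal W_L$ be the set of words $w$ with $\beta_w\ge L$ whose proper prefixes $v$ all have $\beta_v<L$. These words satisfy $\beta_w<\bar\beta L$. Repeated use of $\beta_w^\kappa\pi^T\bar M_w=\sum_i\beta_{wi}^\kappa\pi^T\bar M_{wi}$ gives, for every $j$,
\[
\pi^T=\sum_{w\in\mathcal W_L,\ |w|\le j}\beta_w^\kappa\pi^T\bar M_w+\sum_{|w|=j,\ \beta_w<L}\beta_w^\kappa\pi^T\bar M_w.
\]
The last sum is at most $L^\kappa\pi^T\bar M(0)^j$, which tends to zero. Hence all the entries of $W_L:=\sum_{w\in\mathcal W_L}\bar M_w$ are $\lesssim L^{-\kappa}$, and each of its columns has an entry $\gtrsim L^{-\kappa}$. Every word with $\beta_w\ge L$ has exactly one prefix in $\mathcal W_L$, so
\[
\Big(\sum_{j<n}\bar M(0)^j\Big)W_L\le\sum_{L\le\beta_w<b_1L}\bar M_w\le(I-\bar M(0))^{-1}W_L.
\]
The matrix $\sum_{j<n}\bar M(0)^j$ is positive by irreducibility. Taking $L=b_1^k$ proves the claim.

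\noindent\textbf{Step 2: several classes.} Each entry of $M_w$ is a sum over walks, with loops allowed, whose steps are labelled by the letters of $w$. A walk visits $c\le n$ distinct classes in succession and passes from one to the next in a single step. There are finitely many choices for the end nodes, the classes and the labelled connecting steps. Fix one such choice. Suppose that the label of the portion in the $j$-th class has $\beta\in[b_1^{k_j},b_1^{k_j+1})$ and that the whole label has $\beta_w\in[b_1^k,b_1^{k+1})$. Then $k-n\le k_1+\dots+k_c\le k$.

By Step 1, the sum over $k_1,\dots,k_c$ involves the convolution of at most $d$ bounded sequences with some summable ones. Such a convolution is $O((1+k)^{d-1})$. Thus the sum of $\beta_w^\kappa\mu_w$ over $b_1^k\le\beta_w<b_1^{k+1}$ is $\lesssim(1+k)^{d-1}$. Since $\kappa>0$, summing over $k$ yields
\begin{equation}\label{eq:mutail}
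\sum_{\beta_w\ge L}\mu_w\lesssim\omega(L).
\end{equation}

Conversely, by trimness there is a labelled walk from an input to an output that visits $d$ critical classes. Keep it fixed outside these classes. Replace its portion in the $j$-th critical class by any labelled walk with the same end nodes and with $\beta\in[b_1^{k_j},b_1^{k_j+1})$, where $k_1+\dots+k_d=k$. The resulting labelled walks are distinct and satisfy $b_1^k\le\beta_w\lesssim b_1^k$. By Step 1, each of the $\binom{k+d-1}{d-1}$ choices of $(k_1,\dots,k_d)$ contributes $\gtrsim b_1^{-\kappa k}$ to the sum of the $g_w$'s. Taking $k=\lceil\log L/\log b_1\rceil$ proves the first inequality in \eqref{eq:tail}.

\noindent\textbf{Step 3: moments.} For $w\ne\emptyset$, apply H\"older's inequality with the summable weights $j^{-2}$ to the sum in \eqref{eq:prob}. This gives
\[
\Ex(1+Z_w)^r\lesssim\sum_v(1+|v|)^{2r}\beta_v^{-r},
\]
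where $v$ runs over the proper prefixes of $w$, including $\emptyset$. Write $w=vv'i$, with $i$ a letter. Then $g_w\lesssim\mu_v\mu_{v'}$, and $\beta_w\ge L$ implies $\beta_{v'}\ge L/(\bar\beta\beta_v)$. By \eqref{eq:mutail}, the sum of $\mu_{v'}$ over such $v'$ is $\lesssim\beta_v^\kappa\omega(L)$. This also holds when $L/(\bar\beta\beta_v)<1$, because $\sum_{v'}\mu_{v'}<\infty$. Therefore
\[
\sum_{w\ne\emptyset,\ \beta_w\ge L}g_w\,\Ex(1+Z_w)^r\lesssim\omega(L)\sum_v(1+|v|)^{2r}\beta_v^{\kappa-r}\mu_v.
\]
The last sum is finite by Proposition \ref{prop:series}, since $A(\kappa-r)$ is Hurwitz stable. The empty word only adds a constant when $L=1$.
\end{proof}

We call $G(0)$ \emph{connected} if the bipartite graph that joins the input $k$ to the output $j$ when $G(0)_{jk}>0$ is connected. The main delay-dependent result is the following.

\begin{theorem}\label{th:orders}
Assume that the system \eqref{eq:sys} is positive and trim, that all $\eta_i<1$, that $A(0)$ is Hurwitz stable and that $\kappa<\infty$. Then the following statements hold for all sufficiently large $\bar h$:
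\begin{enumerate}[(i)]
\item If $p\kappa<1$, then $\Gamma_p(\bar h)\asymp\bar h^{1/p-\kappa}(\log\bar h)^{d-1}$.
\item If $p\kappa=1$, then $\Gamma_p(\bar h)\asymp(\log\bar h)^d$.
\item If $\kappa>1$ and $n_u=1$, then $\gamma_1^*-\Gamma_1(\bar h)\asymp\bar h^{1-\kappa}(\log\bar h)^{d-1}$.
\item If $p\kappa>1$, $p>1$ and $G(0)$ is connected, then $\gamma_p^*-\Gamma_p(\bar h)\asymp(\log\bar h)^{-2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H:=\bar h/2$. By \eqref{eq:causal}, any lower bound on $\Lambda_p(H)$ is a lower bound on $\Gamma_p(\bar h)$.

\noindent\textbf{Upper bounds in the statements (i) and (ii).} Split the sum \eqref{eq:master} into dyadic ranges of $\beta_w$. Use $\ell_w\le\beta_w$ when $\beta_w<\bar h$, and \eqref{eq:ell2} otherwise. By \eqref{eq:tail},
\[
\Gamma_p(\bar h)\lesssim\sum_{k\ge0,\ 2^k\le\bar h}2^{k/p}\omega(2^k)+\bar h^{1/p}\sum_{k\ge0}(1+k)\,\omega(2^k\bar h).
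\]
The second term is $\lesssim\bar h^{1/p}\omega(\bar h)$. The first one is $\lesssim\bar h^{1/p}\omega(\bar h)$ if $p\kappa<1$, and $\lesssim(\log\bar h)^d$ if $p\kappa=1$.

\noindent\textbf{Lower bound in the statement (i).} Use \eqref{eq:tail} with $r=1$. For a large constant $D$ and all $L\ge1$, the words with $L\le\beta_w<bL$ and $\Ex Z_w\le D$ still satisfy $\sum g_w\gtrsim\omega(L)$. Take $L:=H/(4bD)$ and the input $u=\chi_{[0,4bD]}\one$, whose norm does not depend on $H$. For these words and $t\in[H/2,H]$, we have $2D\le t/\beta_w\le4bD$. By \eqref{eq:prob} and Markov's inequality,
\[
S_w\chi_{[0,4bD]}(t)\ge\mathbb P(Z_w\le2D)\ge1/2.
\]
Hence $\one^Ty(t)\gtrsim\omega(L)$ on $[H/2,H]$, and $\Lambda_p(H)\gtrsim H^{1/p}\omega(H)$.

\noindent\textbf{Lower bound in the statement (ii).} Choose $\epsilon\in(0,1/4]$ such that $K\epsilon^2\le1/2$. Apply \eqref{eq:lower} with $a,z$ proportional to $\one$ and $\mathcal W=\{w:\beta_w\le H^\epsilon\}$. Since $\kappa=1/p\le1$, we get
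\[
\Lambda_p(H)\gtrsim\frac12\sum_{\beta_w\le H^\epsilon}g_w\beta_w^\kappa-2KH^{\epsilon-1/2}\sum_w|w|g_w.
\]
The last term tends to zero by Proposition \ref{prop:series}. By \eqref{eq:tail}, each range $b^k\le\beta_w<b^{k+1}$ with $b^{k+1}\le H^\epsilon$ contributes $\gtrsim(1+k)^{d-1}$ to the first sum. That sum is therefore $\gtrsim(\log H)^d$.

\noindent\textbf{Proof of the statement (iii).} Since there is a single input, $\gamma_1^*=\sum_wg_w\beta_w$. By \eqref{eq:master},
\[
\gamma_1^*-\Gamma_1(\bar h)\ge\sum_wg_w(\beta_w-\ell_w),
\]
and every term is nonnegative. By \eqref{eq:ell2}, for a large constant $D$ the words with $D\bar h\le\beta_w<bD\bar h$ satisfy $\ell_w\le\beta_w/2$. By \eqref{eq:tail}, they contribute $\gtrsim\bar h\,\omega(\bar h)$.

For the reverse inequality, use the ramp delays and $u=\chi_{[0,1]}$. From \eqref{eq:prob} we obtain $\int_0^HS_wu\ge\beta_w\,\mathbb P(\beta_w(1+Z_w)\le H)$. Markov's inequality then gives
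\[
\gamma_1^*-\Lambda_1(H)\le H^{-\kappa}\sum_{\beta_w<H}g_w\beta_w^{1+\kappa}\,\Ex(1+Z_w)^\kappa+\sum_{\beta_w\ge H}g_w\beta_w.
\]
By \eqref{eq:tail} with $r=\kappa$, and because $\kappa>1$, the right-hand side is
\[
\lesssim H^{-\kappa}\sum_{k\ge0,\ 2^k\le H}2^k(1+k)^{d-1}+\sum_{k\ge0}2^kH\,\omega(2^kH)\lesssim H\omega(H).
\]

\noindent\textbf{Proof of the statement (iv).} Write $\hat G:=G(1/p)$, and choose nonnegative unit vectors $a,z$ with $z^T\hat Ga=\gamma_p^*$. Apply \eqref{eq:lower} with all the words. Since $\log\beta_w\lesssim|w|$, Proposition \ref{prop:series} gives
\[
\gamma_p^*-\Lambda_p(H)\lesssim\sum_wg_w\beta_w^{1/p}\Big(\frac{|w|^2}{(\log H)^2}+\frac{|w|}{\sqrt H}\Big)\lesssim(\log H)^{-2}.
\]

For the reverse inequality, consider arbitrary admissible delays bounded by $\bar h$. The operators $V_w:=\beta_w^{-1/p}S_w$ satisfy $\|V_w\|\le1$ and $V_{ww'}=V_{w'}V_w$. As $\kappa<\infty$, some closed walk has a label $v$ with $\beta_v>1$. By trimness, there are an input $k$, an output $j$ and words $w_1,w_2$ such that the $(j,k)$ entries of $G_{w_1w_2}$ and $G_{w_1vw_2}$ are both positive. These choices do not depend on the delays. By Proposition \ref{prop:upper} and \eqref{eq:ell1},
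\[
\|V_v^m\|^p\le\beta_v^{-m}(1+m|v|\bar h)\le2^{-p}
\]
for some integer $m\lesssim\log\bar h$. Proposition \ref{prop:convex} now yields
\[
\|V_{w_1w_2}+V_{w_1vw_2}\|=\|V_{w_2}(I+V_v)V_{w_1}\|\le2-c_p/m^2.
\]
The $(j,k)$ entry of the input-output operator is $\sum_w(G_w)_{jk}\beta_w^{1/p}V_w$, and its coefficients are nonnegative with sum $\hat G_{jk}$. Let $c_0>0$ be the smaller of the coefficients of $w_1w_2$ and $w_1vw_2$. Then this entry has gain at most $\hat G_{jk}-\delta$, where $\delta:=c_0c_p/m^2\gtrsim(\log\bar h)^{-2}$. By \eqref{eq:entry},
\[
\Gamma_p(\bar h)\le\nu(\delta):=\|\hat G-\delta e_je_k^T\|_p.
\]
The function $\nu$ is convex and nonincreasing on $[0,\hat G_{jk}]$, with $\nu(0)=\gamma_p^*$. It remains to show that $\nu(\hat G_{jk})<\gamma_p^*$, since convexity then gives $\gamma_p^*-\nu(\delta)\gtrsim\delta$.

Suppose that $\nu(\hat G_{jk})=\gamma_p^*$. Then there are nonnegative vectors with $\|a\|_p=\|z\|_q=1$, $z^T\hat Ga=\gamma_p^*$ and $z_ja_k=0$. Equality in H\"older's inequality gives $\hat Ga=\gamma_p^*z^{q-1}$ and $\hat G^Tz=\gamma_p^*a^{p-1}$, with componentwise powers. Thus, whenever $\hat G_{j'k'}>0$, we have $a_{k'}>0$ if and only if $z_{j'}>0$. The matrix $\hat G$ has the same zero pattern as $G(0)$, which is connected. Hence $a>0$ and $z>0$, a contradiction.
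\end{proof}

For $p=1,2$, the first two statements describe what happens when the conditions of \cite{Briat17} are infeasible for every $\gamma$ although the system is stable. The last two measure the conservatism of these conditions when a delay bound is known. All the lower bounds on $\Gamma_p(\bar h)$ use smooth nondecreasing delays with values in $[\theta,\bar h]$. The orders are therefore unchanged if one imposes $|\dot h_i|\le\eta_i$ or a fixed lower bound on the delays.

\begin{remark}
The additional assumptions in (iii) and (iv) can be met by splitting the system. The gain $\Gamma_1(\bar h)$ is the maximum of the gains from the individual inputs. For any $p$, the gain $\Gamma_p(\bar h)$ is the maximum over the connected components of $G(0)$. Each subsystem must then be trimmed and has its own $\kappa$ and $d$. Subsystems with $\kappa=\infty$ are covered by Theorem \ref{th:exact}, but not by Theorem \ref{th:orders}.
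\end{remark}

\subsection{Performance analysis -- the fast-varying delay case}

When $\eta_i\ge1$, the operator $T_i$ need not be bounded on $L_p$, but Proposition \ref{prop:upper} still applies to the cascades. Define
\begin{equation}
A_{\rm v}:=\sum_{\eta_i>0}A_i,\qquad C_{\rm v}:=\sum_{\eta_i>0}C_i,\qquad J:=\big(C(0)A(0)^{-1}A_{\rm v}-C_{\rm v}\big)A(0)^{-1}E.
\end{equation}

\begin{theorem}\label{th:fast}
Assume that the system \eqref{eq:sys} is positive and that $A(0)$ is Hurwitz stable. Let $\eta_i\in[0,\infty]$, and let $\alpha>0$ satisfy $\alpha I+A_0\ge0$. Then the following statements hold:
\begin{enumerate}[(i)]
\item For every $0\le\bar h<\infty$, we have $\Gamma_1(\bar h)\le\|G(0)+\alpha\bar hJ\|_1$. For $p>1$, we have $\Gamma_p(\bar h)\le\|B\|_p$, where
\begin{equation}
B_{jk}:=G(0)_{jk}^{1-1/p}\big(G(0)_{jk}+\alpha\bar hJ_{jk}\big)^{1/p}.
\end{equation}
\item If the system is trim and some $i$ satisfies $\eta_i\ge1$ and $(A_i,C_i)\ne(0,0)$, then $\Gamma_p(\bar h)\asymp\bar h^{1/p}$ for all sufficiently large $\bar h$.
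\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $J$ is invariant under the change of time, so we may again take $\alpha=1$.

\noindent\textbf{Proof of the statement (i).} For $\zeta$ near one, the computation \eqref{eq:neumann} gives
\[
\sum_w\zeta^{n_w}G_w=F-\big(C(0)+(\zeta-1)C_{\rm v}\big)\big(A(0)+(\zeta-1)A_{\rm v}\big)^{-1}E.
\]
Differentiating at $\zeta=1$ yields $\sum_wn_wG_w=J$. Hence $\sum_w\ell_wG_w\le G(0)+\bar hJ$ by \eqref{eq:ell1}. For $p>1$, H\"older's inequality applied to each entry gives $\sum_w\ell_w^{1/p}G_w\le B$. We conclude with \eqref{eq:master}.

\noindent\textbf{Proof of the statement (ii).} The upper bound follows from (i). For the lower bound, let $\bar h\ge5$ and set all the delays other than $h_i$ to zero. Choose a smooth $h_i\le\bar h$ such that $0\le\dot h_i\le1$, $h_i=0$ on $[0,1]$ and $h_i(t)=t-2$ on $[3,\bar h]$. Apply $u=\chi_{[0,1]}\one$.

By trimness, $x(1)=\int_0^1e^{A(0)s}E\one\,ds>0$. Since $\dot x\ge-x$, we have $x(2)\ge\bar x:=e^{-1}x(1)$, and $\bar x$ does not depend on $\bar h$. On $[3,\bar h]$ the state obeys $\dot x=(A(0)-A_i)x+A_ix(2)$. Hence
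\[
y(t)\ge C_i\bar x+(C(0)-C_i)\int_0^1e^{(A(0)-A_i)s}A_i\bar x\,ds,\qquad4\le t\le\bar h.
\]
It suffices to show that this constant nonnegative vector is not zero. This is clear if $C_i\ne0$. Otherwise $A_i\ne0$, and we take a shortest walk from the index of a nonzero row of $A_i$ to the index of a nonzero column of $C(0)$. By minimality, none of its edges corresponds to a positive entry of $A_i$. It is thus a walk in the graph of $A(0)-A_i$, and the second term is nonzero.
\end{proof}

\subsection{Example}

Consider $\dot x(t)=-x(t)+\tfrac12x(t-h(t))+u(t)$ with $y=x$. For a constant delay, every $L_p$-gain equals $2$. If $\dot h\le3/4$, then $A(\sigma)=-1+4^\sigma/2$, so that $\kappa=1/2$ and $d=1$. The conditions (iv) and (v) of Theorem \ref{th:exact} are infeasible for every $\gamma$, whereas Theorem \ref{th:orders} gives
\[
\Gamma_1(\bar h)\asymp\bar h^{1/2},\qquad\Gamma_2(\bar h)\asymp\log\bar h,\qquad2+\sqrt2-\Gamma_4(\bar h)\asymp(\log\bar h)^{-2}.
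\]
Two copies of this system in series have $d=2$, and then $\Gamma_2(\bar h)\asymp(\log\bar h)^2$. For a single copy and no bound on $\dot h$, Theorem \ref{th:fast} gives $\Gamma_p(\bar h)\le2(1+\bar h)^{1/p}$, and the exponent cannot be improved.

\section{Performance of linear positive coupled differential-difference equations}\label{sec:coupled}

The question of necessity is also raised in \cite[Section 6.2]{Briat17} for the system
\begin{equation}\label{eq:coupled}
\begin{aligned}
\dot x_1(t)&=A_0x_1(t)+\sum_{i=1}^NA_ix_2(t-h_i(t))+E_1u(t),\\
x_2(t)&=C_0x_1(t)+\sum_{i=1}^NC_ix_2(t-h_i(t))+E_2u(t),\\
y(t)&=C_{y0}x_1(t)+\sum_{i=1}^NC_{yi}x_2(t-h_i(t))+Fu(t).
\end{aligned}
\end{equation}
Here $A_0$ is Metzler, the other matrices are nonnegative and the initial conditions are zero. We assume that all $\eta_i<1$ and that $h_i\ge\theta$ for a fixed $\theta>0$. For $u\in L_p$, the method of steps then gives a unique solution that is locally in $L_p$, and this solution is nonnegative when $u$ is. With sums over $i=1,\dots,N$, let
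\[
\mathcal A(\sigma):=\begin{bmatrix}A_0&\sum\beta_i^\sigma A_i\\ C_0&\sum\beta_i^\sigma C_i-I\end{bmatrix},\qquad
\mathcal E:=\begin{bmatrix}E_1\\E_2\end{bmatrix},\qquad
\mathcal C(\sigma):=\begin{bmatrix}C_{y0}&\sum\beta_i^\sigma C_{yi}\end{bmatrix}.
\]
Trimness is defined as before, using $\mathcal A(0)$, $\mathcal E$ and $\mathcal C(0)$. Omitting $x_1$ gives the case of delay-difference equations.

\begin{theorem}\label{th:coupled}
Assume that the system \eqref{eq:coupled} is positive and trim, that all $\eta_i<1$ and that $\theta>0$. The supremum of its $L_p$-gain over the admissible delays with $h_i\ge\theta$ equals
\begin{equation}\label{eq:coupledgain}
\|F-\mathcal C(1/p)\mathcal A(1/p)^{-1}\mathcal E\|_p
\end{equation}
if $\mathcal A(1/p)$ is Hurwitz stable, and is infinite otherwise. It is attained by the ramp delays \eqref{eq:ramp}, and it is unchanged if the delays are required to be smooth, bounded and nondecreasing.
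\end{theorem}
\begin{proof}
The change of time multiplies the first block rows of $\mathcal A(\sigma)$ and $\mathcal E$ by a positive number. This affects neither \eqref{eq:coupledgain} nor the stability of the Metzler matrix $\mathcal A(\sigma)$. So we may assume that $I+A_0\ge0$. With $x=\col(x_1,x_2)$, the system reads $x=\mathbf Mx+\mathbf Eu$ and $y=\mathbf Cx+Fu$, where
\[
\mathbf M:=\begin{bmatrix}(I+A_0)R&\sum A_iRT_i\\ C_0&\sum C_iT_i\end{bmatrix},\qquad
\mathbf E:=\begin{bmatrix}E_1R\\E_2\end{bmatrix},\qquad
\mathbf C:=\begin{bmatrix}C_{y0}&\sum C_{yi}T_i\end{bmatrix}.
\]
By positivity it is enough to consider $u\ge0$. The partial sums of $\sum_k\mathbf M^k\mathbf Eu$ increase and are bounded by the solution $x$. Their limit solves the same equation, so it equals $x$. Expanding the powers gives
\[
y=\sum_j\tilde G_j\tilde S_ju.
\]
Here the matrices $\tilde G_j\ge0$ do not depend on the delays, and each $\tilde S_j$ is a finite product of the operators $R,T_1,\dots,T_N$. Let $\tilde\beta_j$ be the product of the corresponding $\beta_i$'s. Replacing $R$ by $1$ and $T_i$ by $\beta_i^{1/p}$ shows that
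\[
\sum_j\tilde\beta_j^{1/p}\tilde G_j=F+\sum_{k\ge0}\mathcal C(1/p)\big(I+\mathcal A(1/p)\big)^k\mathcal E.
\]
As in Proposition \ref{prop:series}, this sum is the matrix in \eqref{eq:coupledgain} if $\mathcal A(1/p)$ is Hurwitz stable, and it has an infinite entry otherwise.

Since $\|R\|\le1$ and $\|T_i\|\le\beta_i^{1/p}$, we have $\|\tilde S_j\|\le\tilde\beta_j^{1/p}$. The upper bound follows from \eqref{eq:entry}. For the ramp delays, apply Proposition \ref{prop:test} to any finite set of terms. As $H\to\infty$, the limit of the gain on $[0,H]$ is then at least the norm of the corresponding partial sum of $\sum_j\tilde\beta_j^{1/p}\tilde G_j$. This proves the lower bound. The causality argument of \eqref{eq:causal} gives the last assertion.
\end{proof}

\section{Conclusion}

For trim positive systems with delay rates bounded by constants smaller than one, the scaled small-gain conditions of \cite{Briat17} give the exact worst-case $L_1$- and $L_2$-gains, and the same formula holds for every finite $p$. For a stable system with a time-varying delay in a feedback loop, the exponent $\kappa$ decides whether the worst-case gain grows polynomially with the delay bound, grows as a power of its logarithm, or converges. Theorem \ref{th:orders} gives matching upper and lower orders in these regimes, and Theorem \ref{th:fast} does so for fast-varying delays.

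We have not determined the exact value of $\Gamma_p(\bar h)$ for a given finite $\bar h$, the leading constants in Theorem \ref{th:orders}, or the rate of convergence when $\kappa=\infty$. Delay-dependent orders for coupled and neutral systems are another natural question.

\end{document}
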